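# Minimax Synthesis of Fitted and Nearly Collinear Network Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contributions of $s$ candidate mechanisms to a network can be measured by regressing its edges on kernels fitted from the same network. Papamichalis and Ruane (2026) state that a cross-fold estimator does this at the known-design rate $\sqrt{s/(\gamma N)}$, with $N$ the edge count, when $s$ and the ranks are bounded and the transversality $\gamma$ is bounded below. We remove these restrictions and obtain the rate
$$\sqrt{\frac sN}\left(\frac1{\sqrt\gamma}+\frac{\delta+\epsilon}{\gamma}\right),$$
where $\delta$ is the relative fitting error and $\epsilon$ the relative misspecification. All three terms are necessary. The upper bound is non-asymptotic and covers a general class of analytic fitting maps. It has one further term, which matters only when the graph is dense and the kernels are nearly collinear. We also show that the cross-fold estimator misses its stated rate on Erdős–Rényi graphs of degree $n^\beta$, $0<\beta<1/3$. In the original setting our estimator attains that rate and is asymptotically efficient. Finally, we recover the generative weights of a block model plus a dot-product model at the edge rate, with both kernels unknown.

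## 1 Introduction

Communities, hubs and latent geometry usually appear in the same network, and each has its own random-graph model. One way to measure their contributions is to fit every model to the observed graph and regress the edges on the fitted probabilities. Two difficulties then arise together. The regressors carry fitting error, and they are often nearly collinear. A low-rank embedding, for instance, tends to reproduce the degree kernel.

Papamichalis and Ruane (2026), henceforth PR, formulated this as a minimax problem. Their main result, Theorem 4, gives the rate $\sqrt{s/\gamma}/(n\sqrt\rho)$ for a cross-fold estimator on $n$ vertices at density $\rho$. It assumes $\gamma$ bounded below, bounded ranks, eigengaps of order $n\rho$ and comparable degrees, and its proof takes $s$ fixed. The factor $\sqrt{s/\gamma}$ is then a constant, so the theorem does not say how fitting error and collinearity interact.

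**The estimand.** As in PR, each mechanism is represented by a fitting map. The target is the coefficient vector of the projection of the edge-probability matrix onto its fitted kernels. This vector equals the generative weights when the model is correct and each map returns its own component, a property PR call fidelity.

**When fitting is free.** For kernels of rank $r$, the relative fitting error has order $\delta=\sqrt{r/(n\rho)}$. In the worst case over candidate sets, the known-design rate survives only while $\delta+\epsilon\lesssim\sqrt\gamma$. Beyond that point the conditioning enters as $1/\gamma$. Our results are as follows.

- **A uniform upper bound (Theorem 1).** The number of mechanisms and their ranks may grow, $\gamma$ may vanish, and degrees may be heterogeneous. No assumption is made on first-stage remainders.
- **A matching lower bound (Theorem 2, Corollary 1).** None of the three terms can be removed.
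- **The fixed-parameter regime (Proposition 2, Corollary 2).** Two folds leave a bias that can exceed the edge rate by a power of $n$. Our estimator attains the edge rate in this regime, with the efficient influence function.
- **Generative weights (Theorem 3).** For overlapping block and dot-product mechanisms, we construct fitting maps for which fidelity can be proved.

**Relation to prior work.** The estimand and the use of Hadamard contrasts on a paired Assouad cube come from PR. Recovering layers from an aggregated graph was proposed by Vallès-Català et al. (2016).

Our estimator averages over complex perturbations of the data, an idea due to Stefanski (1989) for analytic functions of a normal mean. The average retains only products of distinct edges, as the cycle counts of Mossel, Neeman and Sly (2015) do. Chen, Cheng and Fan (2021) obtain a related cancellation from asymmetric noise. Higher-order bias reduction is developed by Koltchinskii and Zhilova (2021), Koltchinskii and Li (2023), and Bonhomme, Jochmans and Weidner (2024). The additional ingredient needed here is a dimension-free variance bound for one sparse Bernoulli array (Lemma S2).

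The term $\delta/\gamma$ is a network counterpart of the many-instrument variance (Bekker, 1994; Chao and Swanson, 2005) and of the elbow for quadratic functionals (Bickel and Ritov, 1988). Meza and Singh (2025) give minimax bounds with noisy covariates and instruments, and Li and Lunde (2026) treat vertex-level regression on network-derived covariates. We know of no later work that sharpens the rate in PR's problem.

Section 2 defines the fitting maps, and Section 3 shows why a new estimator is needed. Section 4 contains the estimation theory, and Section 5 concludes. The proofs are in the supplement.

## 2 Network mechanisms and fitting maps

### 2.1 Networks and estimands

Let $n\ge3$. Let $\mathbb S$ be the space of complex symmetric $n\times n$ matrices, and $\mathbb S_0$ its subspace with zero diagonal. A dyad is written $e=\{i,j\}$, and $E_e\in\mathbb S_0$ is its indicator. We use the bilinear form $\langle X,Z\rangle=\sum_{i\ne j}X_{ij}Z_{ij}$ and put $\|X\|^2=\sum_{i\neq j}|X_{ij}|^2$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Vectors carry the Euclidean norm, and $J=\mathbf 1\mathbf 1^\top$.

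We observe independent $A_e\sim\mathrm{Bernoulli}(P_e)$, where $P\in\mathbb S_0$ and $0\le P_e\le\rho\le1$. Write
$$d=\max_i(P\mathbf 1)_i,\qquad S=\mathbf 1^\top P\mathbf 1 .$$

**Definition 1 (Fitting map).** A fitting map is a measurable map $F:\mathbb S_0\to\mathbb S$ that sends real matrices to real matrices and satisfies $\|F\|_F\le n^3$.

The bound is a truncation convention: a formula is replaced by zero wherever it is undefined or exceeds $n^3$. For large $n$ the truncation is inactive on the neighbourhoods of $P$ used below.

Given maps $F_1,\dots,F_s$, let $M(X)u=\sum_ku_kF_k(X)$ and $M(X)^\top Z=(\langle F_k(X),Z\rangle)_k$. Put $G_k=F_k(P)$, $M=M(P)$ and $\Gamma=M^\top M$. The estimand is
$$w=w(P)=\Gamma^{-1}M^\top P .$$
The *transversality* $\gamma>0$ is the least eigenvalue of the correlation matrix of $\Gamma$.

### 2.2 Stable maps

For $V\in\mathbb S_0$ define
$$\|V\|_\circ=\max\Big\{\|V\|_{\rm op},\ \sqrt{d/S}\,\|V\mathbf 1\|,\ (d/S)|\mathbf 1^\top V\mathbf 1|\Big\},\qquad |V|_P^2=\rho\sum_{i\ne j}\frac{|V_{ij}|^2}{P_{ij}},$$
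with $0/0=0$. These dominate the operator and Frobenius norms respectively, and are equivalent to them when all $P_e\asymp\rho$. The weights are needed only for heterogeneous degrees.

**Definition 2 (Stability).** A fitting map is $(\Lambda,r,R)$-*stable* at $P$ if it is holomorphic on $\{X\in\mathbb S_0:\|X-P\|_\circ<R\}$ and, for every such $X$ and every $V\in\mathbb S_0$,
$$\operatorname{rank}DF(X)V\le2r,\qquad \|DF(X)V\|_F\le\Lambda\min\{\sqrt r\,\|V\|_\circ,\ |V|_P\}.$$

Stability is a deterministic property. PR fit their block, degree-corrected block and dot-product agents by spectral smoothing, and their Chung–Lu agent by degree matching. Both procedures are stable.

**Proposition 1 (The named agents are stable).**

(a) *Known kernels.* A constant map is stable for all $\Lambda,r,R$.

(b) *Spectral smoothers.* Let $F(X)$ be the spectral component of $X$ belonging either to its $r$ eigenvalues of largest modulus, or to $r$ consecutive eigenvalues in the order of real parts. Suppose that at $P$ a circle separates these eigenvalues from the others. In the first case it is centred at zero; in the second it has a real centre and encloses them. If the circle lies in $\{|z|\le t\}$ and has distance at least $\eta t$ from the spectrum of $P$, then $F$ is $(\sqrt2(1+4\eta^{-2}),\,r,\,\eta t/2)$-stable.

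(c) *Degree matching.* The map $F(X)=X\mathbf 1\mathbf 1^\top X/(\mathbf 1^\top X\mathbf 1)$ is $(15\max\{1,d/\sqrt{S\rho}\},\,1,\,d/2)$-stable.

(d) *Bounded analytic maps.* Suppose that on $\{\|X-P\|_{\rm op}<2R\}$ the map $F$ is holomorphic, has rank at most $r$, and satisfies $\|F\|_F\le\Lambda R$. Then it is $(\Lambda,r,R)$-stable.

*Proof.* See Appendix D.1.

In (b), $P$ need not have low rank, and $\Lambda$ depends only on the relative gap $\eta$.

## 3 Why a new estimator: the bias left by two folds

PR assign each dyad independently to one of two fitting folds $a,b$ or to a regression fold $\mathcal D_2$, with fixed probabilities $f,f,\pi$, where $2f+\pi\le 1$. For one mechanism, their estimator before simplex projection is
$$\widetilde w=\frac{\sum_{e\in\mathcal D_2}\frac12(\widehat G_a+\widehat G_b)_eA_e}{\sum_{e\in\mathcal D_2}\widehat G_{a,e}\widehat G_{b,e}} .$$
Let $(\lambda_g,u_g)$ be the top eigenpair of the graph observed in fold $g$. The rank-one fit is $\widehat G_g=\ell_gu_gu_g^\top$. The raw fit has $\ell_g=\lambda_g/f$. Rescaling to unit latent scale, as PR's fidelity assumption prescribes, gives $\ell_g=n\rho$.

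**Proposition 2 (Two folds are not enough).** Let $P=\rho(J-I)$ with $n\rho=n^\beta$, $0<\beta<1/3$, and put $\mu=fn\rho$. Then, in probability,
$$\mu^2(\widetilde w-w)\to2\ \text{ for the raw fit},\qquad \mu(\widetilde w-w)\to1\ \text{ for the rescaled fit}.$$
In both cases $n\sqrt\rho\,|\widetilde w-w|\to\infty$ in probability.

*Proof.* See Appendix E.

This model meets the sparsity, rank, gap, degree and transversality conditions of PR's Theorem 4. Their argument requires negligible spectral remainders, which their Lemma S1(a) bounds at order $1/n$. The calculation in Appendix E gives order $1/(n\rho)$. Thus their reduction to a remainder condition is unaffected, but the named agents need not satisfy that condition.

## 4 Estimation and the minimax rate

### 4.1 Setup and assumptions

Put $\tau=\min_k\|G_k\|$ and
$$N=\frac{\tau^2}{\rho},\qquad \delta=\frac{\sqrt{rd}}{\tau},\qquad \epsilon=\frac{\|P-Mw\|}{\tau}.$$
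At the common scale $\tau\asymp d\asymp n\rho$ used by PR, we have $N\asymp n^2\rho$ and $\delta\asymp\sqrt{r/(n\rho)}$.

**Assumption 1.** The average degree satisfies $S/n\ge\log n$, and $\|w\|_1\le\Lambda$. Every $F_k$ is $(\Lambda,r,R)$-stable at $P$, with
$$R\ge C_0\sqrt d+d\sqrt{r\rho}$$
for a sufficiently large absolute constant $C_0$.

### 4.2 The estimator: averaging over edge phases

Let $\zeta_e=2\exp(\mathrm i\phi_e)$, where the $\phi_e$ are independent of each other and of $A$, with density $(1+\cos\phi)/(2\pi)$. Then
$$\mathbb E\zeta_e=1,\qquad \mathbb E\zeta_e^j=0\quad(j\ge2).$$
With $Y=\zeta\odot A\in\mathbb S_0$, define
$$\widehat\Gamma=\operatorname{Re}\mathbb E_\zeta\big[M(Y)^\top M(Y)\big],\qquad \widehat w=\widehat\Gamma^{-1}\operatorname{Re}\mathbb E_\zeta\big[M(Y)^\top Y\big],$$
and set $\widehat w=0$ if $\widehat\Gamma$ is singular. Here $\mathbb E_\zeta$ holds the graph fixed.

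In a polynomial, this average deletes every monomial that repeats an edge, at every order. Cross-folding removes repetitions between two fits but leaves those inside each fit. The estimator uses no folds and no derivatives of the maps. Its integrands are bounded by a power of $n$, so polynomially many Monte Carlo draws give any inverse-polynomial accuracy.

### 4.3 Result one: a uniform upper bound

**Theorem 1 (Upper bound).** Let
$$\psi=\sqrt{\frac sN}\left(\frac1{\sqrt\gamma}+\frac{\delta+\epsilon}\gamma\right)+\frac{\sqrt s\,\rho\,\delta^2}{\gamma}.$$
Under Assumption 1 there is a constant $C$, depending only on $\Lambda$, such that for all $t>0$,
$$\mathbb P\big(\|\widehat w-w\|>Ct\psi\big)\le t^{-2}+Cs\psi^2 .$$

*Proof.* See Appendices A and B.

The bound is informative when $\psi\ll s^{-1/2}$, that is, when the error is small compared with a balanced weight vector.

### 4.4 Result two: all three terms are necessary

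For given parameters, write
$$\psi_*=\frac{\sqrt s}{n\sqrt\rho}\left(\frac1{\sqrt\gamma}+\frac{\sqrt{r/(n\rho)}+\epsilon}{\gamma}\right).$$

**Theorem 2 (Estimated-design lower bound).** Suppose that
$$s\ge2,\quad 1\le r\le n\rho,\quad 8r(s+1)\le n,\quad 0<\gamma\le\tfrac1{64},\quad 0\le\epsilon\le1,\quad s\psi_*^2\le1 .$$
There are fitting maps $F_1,\dots,F_s$ and a finite family $\mathcal P$ such that, at every $P\in\mathcal P$:

1. $\rho/8\le P_e\le\rho$, the maps are $(2,r,n^2)$-stable, and $\|G_k\|\asymp n\rho$;
2. the transversality is at least $\gamma$, the relative misspecification is at most $\epsilon$, and $w(P)$ lies in the simplex.

Moreover, for an absolute constant $c>0$, every estimator $\bar w$ satisfies
$$\max_{P\in\mathcal P}\mathbb P_P\big(\|\bar w-w(P)\|\ge c\psi_*\big)\ge\tfrac18 .$$
When $\epsilon=0$, fidelity holds on $\mathcal P$ and $w(P)$ is the generative weight vector.

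*Proof.* See Appendix C.

**Corollary 1 (The minimax rate).** In the range of Theorem 2, let $n\rho\ge9\log n$ and $s\psi_*^2\to0$. Suppose that
$$rn\rho^2\lesssim1\qquad\text{or}\qquad\gamma\gtrsim r^2\rho. \tag{1}$$
Consider the problems that satisfy Assumption 1 with $\Lambda=2$ and have $\|G_k\|\asymp n\rho$, transversality at least $\gamma$, and misspecification at most $\epsilon$. For the least favourable candidate set, the minimax rate in probability is $\psi_*$, and $\widehat w$ attains it.

*Proof.* Since $d\le n\rho$, we have $\psi\lesssim\psi_*+\sqrt s\,r/(\gamma n)$. The ratios of the last term to the second and first terms of $\psi_*$ are $\sqrt{rn\rho^2}$ and $r\sqrt{\rho/\gamma}$. Apply Theorems 1 and 2. ∎

Under correct specification, the known-design rate is therefore attainable in this class exactly when $\gamma n\rho\gtrsim r$. PR's estimated-design lower bound requires $s^4\log n\lesssim\gamma n\rho$, so it does not reach this transition.

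### 4.5 Specialisation to canonical network models

**Corollary 2 (The fixed-parameter regime).** Let $\rho\to0$, $n\rho/\log n\to\infty$ and $S\asymp n^2\rho$. Let $s$ be fixed, $\gamma$ bounded below, and $\|G_k\|\asymp n\rho$. Suppose each map is a known kernel, degree matching, or a spectral smoother of bounded rank with gaps of order $n\rho$. The last two may be rescaled to a prescribed trace or average degree of order $n\rho$, provided that quantity already has order $n\rho$ at $P$. Then $\|\widehat w-w\|=O_P(1/(n\sqrt\rho))$, and
$$\widehat w-w=\sum_e\frac{\partial w}{\partial P_e}(A_e-P_e)+O_P\!\left(\frac{(n\rho)^{-1/2}+\rho^{1/2}}{n\sqrt\rho}\right).$$

*Proof.* See Appendix D.2.

The covariance of the leading sum is the Cramér–Rao bound for $w(P)$ in the independent-edge model. Defining the population kernels from $P$ with a diagonal of size $O(\rho)$ retained changes the target by only $O(1/n)$.

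**Remark 1 (Heavy tails).** Let $\bar d=S/n\ge\log n$ and $L=d/\bar d$. Suppose $\rho\asymp d^2/S\to0$ and $\|P\mathbf 1\|^2\asymp n\bar d^2L^{3-\alpha}$, as for a truncated power law of index $\alpha\in(2,3)$. By Proposition 1(c), degree matching meets the stability requirement of Assumption 1 with bounded $\Lambda$.

Suppose the other maps do too, that $s,r,1/\gamma$ are bounded, and that $\|P\|\asymp\|G_k\|\asymp\bar dL^{3-\alpha}$. Then
$$N\asymp n\bar dL^{4-2\alpha},\qquad \delta^2\asymp L^{2\alpha-5}/\bar d,\qquad N\rho^2\delta^4\asymp\bar dL^{2\alpha-2}/n .$$
Theorem 1 gives the rate $L^{\alpha-2}/\sqrt{n\bar d}$ whenever $L^{2\alpha-5}\lesssim\bar d\lesssim nL^{2-2\alpha}$. PR's supplement obtains this rate by assuming that the remainders are negligible.

We turn to generative weights. PR's sufficient condition for fidelity places the mechanisms in disjoint spectral bands. Such kernels are Frobenius-orthogonal, so nonnegative ones must have disjoint supports. General stable maps allow the mechanisms to overlap.

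**Theorem 3 (Generative weights of an overlapping mixture).** Let $P$ be the off-diagonal part of $P^*=K_1+K_2$, where
$$K_{1,ij}=\rho B_{c_ic_j}\ge0,\qquad K_{2,ij}=\rho\,x_i^\top x_j\ge0,\qquad P^*_{ij}\le\rho .$$
Here $B$ is a fixed invertible symmetric $q\times q$ matrix and $x_i\in\mathbb R^p$, with $p$ fixed. For a fixed $\kappa>0$, assume that:

1. every block has at least $\kappa n$ vertices;
2. on every set of at least $\kappa n/q$ vertices, the $x_i$ have empirical covariance at least $\kappa I_p$.

Let $\rho\to0$ and $n\rho/\log n\to\infty$. Then an estimator using only $A,p,q,\rho$ estimates the edge shares $w_k^{\rm gen}=\mathbf 1^\top K_k\mathbf 1/\mathbf 1^\top P^*\mathbf 1$ with error $O_P(1/(n\sqrt\rho))$.

*Proof.* See Appendix D.3.

These shares are the mixture weights when both kernels are normalised to the same mean. For $p=1$ the second mechanism is Chung–Lu.

## 5 Discussion

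Fitting the mechanisms costs nothing in rate while the fitting error and the misspecification stay below $\sqrt\gamma$. Above that level, some candidate sets force the slower rate on every estimator.

**Limitations.** (i) The lower bound concerns the least favourable candidate set, and a particular set may be easier. (ii) When both conditions in (1) fail, Theorem 1 still holds, but we do not know whether its last term is necessary. (iii) The average degree must be at least $\log n$. (iv) We give no variance estimator or numerical study, and we do not address PR's operator test.

# Supplementary Material

## A Technical lemmas on phase averaging

Assume $S\ge n\log n$, so that $\log n\le d\le n$. Since $S\ge2d$, we have $\|E_e\|_\circ\le1$. Put $m=\lceil20\log_2n\rceil$. For a vector-valued map $T$ on $\mathbb S_0$, write
$$\widehat T=\mathbb E_\zeta T(\zeta\odot A),\qquad \nabla T(X)=\big(\sqrt{P_e}\,DT(X)E_e\big)_e .$$
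For a random vector, $\operatorname{Var}\xi=\mathbb E\|\xi-\mathbb E\xi\|^2$.

**Lemma S1 (Noise size).** There is an absolute constant $C_1\ge1$ with the following property. If $W\in\mathbb S_0$ has independent centred entries with $|W_e|\le5$ and $\mathbb E|W_e|^2\le16P_e$, then $\mathbb E\|W\|_\circ^{4m}\le\sigma^{4m}$, where $\sigma=C_1\sqrt d$.

*Proof.* By treating real and imaginary parts separately, we may take $W$ real. For independent, centred, uniformly bounded entries with row variance sums $O(d)$, Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) give $\mathbb E\|W\|_{\rm op}\lesssim\sqrt d+\sqrt{\log n}$. Also $\mathbb E\|W\mathbf 1\|\le4\sqrt S$.

By Talagrand's inequality, a convex $L$-Lipschitz function of independent bounded variables is within $CL\sqrt m$ of its mean in $L^{4m}$ (Boucheron, Lugosi and Massart, 2013, Chapter 7). The two norms have $L\lesssim1$ and $L\lesssim\sqrt n$. Their $L^{4m}$ norms are therefore $O(\sqrt d)$ and $O(\sqrt S)$.

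Finally, Bernstein's inequality gives $\|\mathbf 1^\top W\mathbf 1\|_{L^{4m}}\lesssim\sqrt{S\log n}$, and $d\sqrt{(\log n)/S}\le\sqrt d$. ∎

We take $C_0=8C_1$ in Assumption 1.

The next lemma replaces the sparse graph by a matrix with uniformly small entries. Let $Z_e=4\sqrt{P_e}\exp(\mathrm i\theta_e)$, where the $\theta_e$ are independent with densities
$$q_e(\theta)=1+\tfrac12\sqrt{P_e}\cos\theta\in[\tfrac12,\tfrac32]$$
relative to the uniform law on the circle. Then $\mathbb EZ_e=P_e$ and $\mathbb EZ_e^j=0$ for $j\ge2$. Lemma S1 applies to $Z-P$.

**Lemma S2 (Variance comparison).** For every holomorphic polynomial map $T$,
$$\mathbb E\widehat T=\mathbb E\,T(\zeta\odot P),\qquad \operatorname{Var}\widehat T\le\operatorname{Var}T(Z)\le48\,\mathbb E\|\nabla T(Z)\|^2 .$$

*Proof.* Omit dyads with $P_e=0$, on which all the matrices involved vanish. Put
$$\chi_e=\frac{\exp(-\mathrm i\theta_e)}{4\sqrt{P_e}\,q_e(\theta_e)} .$$
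Then $\mathbb E\chi_eZ_e^j=\mathbb 1\{j=1\}$ for all $j\ge0$, and $\mathbb E|\chi_e|^2\le1/(8P_e)$. Hence
$$\mathbb E_\zeta(\zeta_eA_e)^j=\mathbb E_Z\big[Z_e^j\{1+(A_e-P_e)\chi_e\}\big]\qquad(j\ge0).$$
For a set $I$ of dyads let $\chi_I=\prod_{e\in I}\chi_e$. Applying the last identity to each monomial gives
$$\widehat T=\sum_It_I\prod_{e\in I}(A_e-P_e),\qquad t_I=\mathbb E[T(Z)\chi_I].$$
The mean is $\mathbb ET(Z)$. This equals $\mathbb ET(\zeta\odot P)$, because $Z_e$ and $\zeta_eP_e$ have the same holomorphic moments.

The $\chi_I$ are orthogonal, so Bessel's inequality gives
$$\operatorname{Var}\widehat T\le\sum_{I\ne\emptyset}\|t_I\|^2\prod_{e\in I}P_e\le\sum_{I\ne\emptyset}\frac{\|t_I\|^2}{\mathbb E|\chi_I|^2}\le\operatorname{Var}T(Z).$$

The uniform law on the circle has Poincaré constant one. The bounds on $q_e$ therefore give $\operatorname{Var}g(\theta_e)\le3\mathbb E\|g'(\theta_e)\|^2$. Tensorise this inequality and use $\|\partial_{\theta_e}T(Z)\|^2=16P_e\|DT(Z)E_e\|^2$. ∎

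**Lemma S3 (Locally holomorphic maps).** Let $T$ be measurable on $\mathbb S_0$ and holomorphic on $\{\|X-P\|_\circ<8\sigma\}$. Suppose $\|T\|\le B$ on this ball and on all matrices with entries of modulus at most $2$. Put
$$v=\sup_{\|W\|_\circ\le2\sigma}\|\nabla T(P+W)\|,\qquad b=\sup_{\|W\|_\circ\le2\sigma}\|T(P+W)-T(P)-DT(P)W\| .$$
Then
$$\|\widehat T-T(P)\|_{L^2}\le7v+\rho b+32n^{-19}B .$$

*Proof.* *Step 1: truncation.* Let $g$ be holomorphic and bounded by $B'$ on the ball of radius $4\sigma$ about $P$. By Cauchy's estimate, its homogeneous Taylor terms satisfy $\|g_j(W)\|\le B'(\|W\|_\circ/4\sigma)^j$.

Let $g^{[l]}$ be the Taylor polynomial of degree $l\le m$. Let $W$ satisfy Lemma S1, and put $\mathcal E=\{\|W\|_\circ\le2\sigma\}$. Then $\mathbb P(\mathcal E^c)\le2^{-4m}$ and $\|g^{[l]}(P+W)\|_{L^4}\le2B'$. Summing the Taylor tail and using Hölder's inequality gives
$$\|(g-g^{[l]})(P+W)\|\le2^{-l}B'\ \text{ on }\mathcal E,\qquad \|g^{[l]}(P+W)\mathbb 1_{\mathcal E^c}\|_{L^2}\le2^{1-m}B'. \tag{S1}$$
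Take $g=T$ and $W=\zeta\odot A-P$. By (S1) and Jensen's inequality, $\widehat T$ and $\widehat{T^{[m]}}$ differ by at most $4B2^{-m}$ in $L^2$.

*Step 2: variance.* Cauchy's estimate gives $\|\nabla T\|\le nB$ on the ball of radius $4\sigma$. Also $\nabla(T^{[m]})=(\nabla T)^{[m-1]}$. Apply (S1) with $g=\nabla T$ and $W=Z-P$. Lemma S2 then gives
$$\big(\operatorname{Var}\widehat{T^{[m]}}\big)^{1/2}\le7(v+4nB2^{-m}).$$

*Step 3: bias.* Let $W=\zeta\odot P-P$. Lemma S1 applies to $W/\sqrt\rho$. The linear Taylor term has mean zero. For $j\ge2$, Cauchy's estimate for the nonlinear remainder gives $\|T_j(W)\|\le b(\|W\|_\circ/2\sigma)^j$. By Lemma S2,
$$\|\mathbb E\widehat{T^{[m]}}-T(P)\|\le b\sum_{j=2}^m(\sqrt\rho/2)^j\le\rho b .$$
Adding the three bounds proves the lemma. ∎

## B Proof of Theorem 1

Constants in this appendix depend only on $\Lambda$. We may assume $s\psi^2\le1$, since otherwise the claim is trivial. Put $\ell=\sqrt\gamma\,\tau$. Then $\|\Gamma^{-1/2}\|_{\rm op}\le1/\ell$ and $\ell^2=\gamma N\rho\ge\rho\ge1/n$.

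With the true $w$ held fixed, define
$$T(X)=\Gamma^{-1/2}M(X)^\top\{X-M(X)w\},\qquad U(X)=\Gamma^{-1/2}M(X)^\top M(X)\Gamma^{-1/2}.$$
Thus $T(P)=0$ and $U(P)=I$. We measure $U$ in the Frobenius norm. Linear independence gives $s\le n^2$, so both maps satisfy Lemma S3 with $B\lesssim n^{10}$. The last term in that lemma is negligible, because $\psi\ge n^{-7/2}$ and $\ell\psi\ge n^{-1/2}$.

*Step 1: consequences of stability.* Let $X=P+W$ with $\|W\|_\circ\le2\sigma$. Write
$$H_k=F_k(X)-G_k,\qquad Q_k=H_k-DF_k(P)W,\qquad \dot M_k=DF_k(X)V .$$
A matrix of rank at most $2r$ has nuclear norm at most $\sqrt{2r}$ times its Frobenius norm. Using this and integrating along the segment from $P$ to $X$, we obtain
$$\|H_k\|\lesssim\delta\tau,\quad |\langle H_k,W\rangle|\lesssim\delta^2\tau^2,\quad \|\dot M_k\|\lesssim|V|_P,\quad |\langle\dot M_k,W\rangle|\lesssim\delta\tau|V|_P. \tag{S2}$$
Here we used $|\langle H,W\rangle|\le\|H\|_*\|W\|_{\rm op}$, which holds because $W$ has zero diagonal.

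The function $z\mapsto DF_k(P+zW)W$ is bounded by $\Lambda\sqrt r\|W\|_\circ$ on $|z|<R/\|W\|_\circ$. Schwarz's lemma and integration over $0\le z\le1$ give $\|Q_k\|\le\Lambda\sqrt r\|W\|_\circ^2/R$. Since $R\ge d\sqrt{r\rho}$,
$$\rho\|Q_k\|\lesssim\sqrt\rho. \tag{S3}$$

Finally, if a scalar linear form satisfies $|\varphi(V)|\le a|V|_P$, then
$$\sum_eP_e|\varphi(E_e)|^2\le2\rho a^2. \tag{S4}$$
To see this, take $V=\sum_eP_e\overline{\varphi(E_e)}E_e$.

*Step 2: the score.* Put $\Xi=P-Mw$, so that $M^\top\Xi=0$ and $\|\Xi\|=\epsilon\tau$. Put $V'=V-\dot Mw$. Since $\|w\|_1\le\Lambda$, we have $\|V'\|\lesssim|V|_P$ and $\|Hw\|\lesssim\delta\tau$. Differentiation gives
$$DT(X)V=\Gamma^{-1/2}M^\top V'+\Gamma^{-1/2}\big(\langle H_k,V'\rangle+\langle\dot M_k,\Xi+W-Hw\rangle\big)_k .$$
The map $\Gamma^{-1/2}M^\top$ is a contraction, so each coordinate of the first term is $O(|V|_P)$. By (S2), each coordinate of the bracket is $O((\delta+\epsilon)\tau|V|_P)$. Thus (S4) gives
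$$v\lesssim\sqrt{s\rho}\,\{1+(\delta+\epsilon)/\sqrt\gamma\}.$$

The nonlinear remainder of $T$ is exactly
$$\Gamma^{-1/2}\{-M^\top Qw+Q^\top\Xi+H^\top(W-Hw)\}.$$
By (S2) and (S3),
$$\rho b\lesssim\sqrt\rho+\sqrt s\,\ell^{-1}(\sqrt\rho\,\epsilon\tau+\rho\delta^2\tau^2).$$
Lemma S3 now yields $\|\widehat T\|_{L^2}\lesssim\ell\psi$.

*Step 3: the Gram matrix.* The derivative $DU(X)V$ is $\Gamma^{-1/2}\dot M^\top(M+H)\Gamma^{-1/2}$ plus its transpose. The $s^2$ entries of $\dot M^\top M\Gamma^{-1/2}$ are $O(|V|_P)$, and those of $\dot M^\top H$ are $O(\delta\tau|V|_P)$. Hence, for $U$,
$$v\lesssim s\sqrt\rho\,(\ell^{-1}+\delta\tau\ell^{-2})\le\sqrt s\,\psi .$$
The nonlinear remainder is $\Gamma^{-1/2}(Q^\top M+M^\top Q+H^\top H)\Gamma^{-1/2}$. Therefore
$$\rho b\lesssim\sqrt{s\rho}/\ell+s\rho\delta^2/\gamma\le\sqrt s\,\psi .$$
Lemma S3 and Markov's inequality give $\mathbb P(\|\widehat U-I\|_F>1/2)\lesssim s\psi^2$.

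*Step 4: conclusion.* On the complementary event,
$$\widehat w-w=\Gamma^{-1/2}(\operatorname{Re}\widehat U)^{-1}\operatorname{Re}\widehat T. \tag{S5}$$
The right side has norm at most $2\|\widehat T\|/\ell$. Step 2 and Markov's inequality finish the proof. ∎

## C Proof of Theorem 2

Put $p=\rho/2$, $a=2\sqrt\gamma\le1/4$ and $q=\lfloor s/2\rfloor$. For $\omega\in\{\pm1\}^q$ let
$$v_\omega=\sum_{l=1}^q\omega_l(\mathbf e_{2l-1}-\mathbf e_{2l})\in\mathbb R^s .$$

We use Assouad's argument in the following form. Suppose laws $\mathbb Q_\omega$ have targets $\mathbf 1/s+\Delta v_\omega$, and laws differing in one sign have total variation distance at most $1/2$. Under a uniform $\omega$, any sign decoded from $\bar w$ is wrong with probability at least $1/4$. Hence at least $q/8$ signs are wrong with probability at least $1/8$, and on that event $\|\bar w-w\|\ge\Delta\sqrt q/2$.

It suffices to construct such laws with $\Delta\asymp\psi_*/\sqrt s$. Each may be a mixture of graph laws sharing one target.

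### C.1 The cost of fitting

Suppose first that $\epsilon\le\max\{\sqrt\gamma,\sqrt{r/(n\rho)}\}$.

*The family.* Choose a power of two $m$ with $n/4<rm\le n/2$. Split the vertices into groups $B_1,\dots,B_r$ of size $m$ and a set $V_1$ of size $n_1=n-rm$. Identify each group with $[m]$. Let $h_0,\dots,h_s\in\{\pm1\}^m$ be distinct nonconstant rows of a Sylvester–Hadamard matrix.

For an array $x=(x_{ib})$, define a symmetric kernel by
$$G_k(x)_{ij}=p\{1+ax_{ib}(h_0(j)+h_k(j))\}\qquad(i\in V_1,\ j\in B_b),$$
with value $p$ elsewhere. The fitting maps are
$$F_k(X)=G_k(x(X)),\qquad x(X)_{ib}=\frac1{pam}\sum_{j\in B_b}X_{ij}h_0(j).$$

Let $P=\sum_kw_kG_k(x)$ off the diagonal, with $x_{ib}\in\{\pm1\}$ and $w$ in the simplex. All entries lie in $[p/2,3p/2]$. Orthogonality gives $x(P)=x$, so fidelity holds and the model is correctly specified.

Let $\mathsf H_k$ be the $rm\times r$ matrix whose $b$th column is $h_k/\sqrt m$ on $B_b$ and zero elsewhere. The only nonzero blocks of $DF_k\,V$ are $V_{12}\mathsf H_0(\mathsf H_0+\mathsf H_k)^\top$ and its transpose, where $V_{12}$ is the block of $V$ between $V_1$ and the groups. The rank is at most $2r$, and the Frobenius norm is
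$$2\|V_{12}\mathsf H_0\|_F\le2\min\{\sqrt r\|V\|_{\rm op},\|V\|_F\}.$$
This proves stability. Furthermore,
$$\Gamma_{kl}=p^2\{n(n-1)+2a^2n_1rm(1+\mathbb 1\{k=l\})\},\qquad \tfrac38n^2\le2n_1rm\le\tfrac12n^2 .$$
Hence $\|G_k\|\asymp n\rho$, and the transversality is at least $3a^2/\{8(1+a^2)\}\ge\gamma$.

*Its information.* Give the $x_{ib}$ independent uniform signs. The edges from $i$ to $B_b$ then form $n_1r$ independent, identically distributed vectors $\xi\in\{0,1\}^m$. The other edges carry no information about $w$.

Consider one such vector, with hidden sign $x$. We bound its Fisher information along $\mathbf e_k-\mathbf e_l$, uniformly over the simplex. Put
$$\eta_j=\frac{\xi_j-p}{1-p},\quad \alpha_j=a\Big(h_0+\sum_iw_ih_i\Big)(j)\,\eta_j,\quad \beta_j=a(h_k-h_l)(j)\,\eta_j,\quad \kappa=a^2pm .$$
Then $|\eta_j|\le1$ and $|\alpha_j|\le1/2$. Given $x$, the likelihood relative to independent Bernoulli$(p)$ entries is $\prod_j(1+x\alpha_j)$. Its score is $xU-V$, where
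$$U=\sum_j\frac{\beta_j}{1-\alpha_j^2},\qquad V=\sum_j\frac{\alpha_j\beta_j}{1-\alpha_j^2}.$$
With $x$ revealed the information is $O(\kappa)$, and hiding $x$ cannot increase it.

We have $\mathbb E(x\mid\xi)=\tanh\Theta$, where $\Theta=\sum_j\operatorname{artanh}\alpha_j$. The observed score is therefore $U\tanh\Theta-V$.

Suppose $\kappa\le1$. Given $x$, the $\eta_j$ are independent, with $\mathbb E\eta_j=O(ap)$ and $\mathbb E\eta_j^2=O(p)$. Thus $U$ and $\Theta$ are sums of independent terms bounded by $Ca$, each having mean and second moment $O(a^2p)$. Since $r\le n\rho$, we have $pm\ge1/8$ and so $a^2\le8\kappa$. It follows that
$$\mathbb EU^4+\mathbb E\Theta^4\lesssim\kappa^4+\kappa^2+a^2\kappa\lesssim\kappa^2,\qquad \mathbb EV^2\lesssim a^4\{(pm)^2+pm\}\lesssim\kappa^2 .$$
By $|\tanh\Theta|\le|\Theta|$ and Cauchy–Schwarz, the observed information is $O(\kappa^2)$.

Since $\kappa\le\gamma n\rho/r$, the information in the whole graph is at most
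$$\mathcal I\lesssim nr\min\{\kappa,\kappa^2\}\le\min\{\gamma n^2\rho,\ \gamma^2n^3\rho^2/r\}\lesssim s/\psi_*^2 .$$
Take $w=\mathbf 1/s+\Delta v_\omega$ with $\Delta=c_1\psi_*/\sqrt s\le1/s$. Integrating the derivative of the square-root likelihood along an edge of this cube bounds the total variation distance by $\Delta\sqrt{\mathcal I}$. This is at most $1/2$ when $c_1$ is small.

### C.2 The cost of misspecification

Now suppose $\epsilon>\max\{\sqrt\gamma,\sqrt{r/(n\rho)}\}$. Take a vertex set whose size $m$ is a power of two in $(n/4,n/2]$, and let $V_1$ be its complement. From $2s+1$ distinct nonconstant Hadamard rows $h$ on that set, form the matrices $\mathbf 1_{V_1}h^\top+h\mathbf 1_{V_1}^\top$. Call them $K_0,K_1,\dots,K_s,K_1',\dots,K_s'$. They have rank two, are orthogonal to each other and to $J$, and have common squared norm $\nu\in[3n^2/8,n^2/2]$.

Put $t=c_1v_\omega/(n\sqrt\rho)$. Define the maps, and the off-diagonal entries of $P$, by
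$$F_k(X)=p(J+aK_k)+\frac{\langle X,K_k'\rangle}{\nu}K_0,\qquad P=p\Big(J+\frac as\sum_{k=1}^sK_k+\frac\epsilon4K_0+\sum_{k=1}^st_kK_k'\Big).$$
The derivative $DF_k\,V$ has rank at most two and norm at most $\min\{\sqrt2\|V\|_{\rm op},\|V\|_F\}$, so the maps are stable. The condition $s\psi_*^2\le1$ gives $\|t\|_1\le c_1\sqrt\gamma$. Hence $P_e\in[\rho/8,7\rho/8]$ for small $c_1$.

The population kernels are $G_k=p(J+aK_k+t_kK_0)$. They satisfy $\Gamma\succeq p^2a^2\nu I$ and $p^2n(n-1)\le\|G_k\|^2\le p^2n^2(1+a^2)$, so the transversality is at least $\gamma$. Comparison with the coefficient vector $\mathbf 1/s$ bounds the relative misspecification by $\epsilon/4+\|t\|\le\epsilon$.

For $w=\mathbf 1/s+u$ with $\mathbf 1^\top u=0$, the normal equations read $a^2u=(\epsilon/4-t^\top u)t$. Therefore
$$w(P)=\frac{\mathbf 1}s+\frac{\epsilon\,t}{4(a^2+\|t\|^2)} .$$
The norm $\|t\|$ does not depend on $\omega$. The targets thus form a cube with
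$$\Delta\asymp\frac{c_1\epsilon}{\gamma n\sqrt\rho}\asymp\frac{c_1\psi_*}{\sqrt s},$$
which lies in the simplex for small $c_1$. Neighbouring laws have Kullback–Leibler divergence $O(\|P-P'\|^2/\rho)=O(c_1^2)$. Pinsker's inequality completes the proof. ∎

## D Proofs for the canonical network models

### D.1 Proof of Proposition 1

Part (a) is immediate. In the other parts $F$ has rank at most $r$, so its difference quotients and their limits have rank at most $2r$.

(b) If $\|X-P\|_{\rm op}<\eta t/2$, every eigenvalue of $X$ is within $\eta t/2$ of the spectrum of $P$. By continuity, the circle selects the same eigenvalue positions throughout this ball. On the circle, $\|(z-X)^{-1}\|_{\rm op}\le2/(\eta t)$.

The map $F$ is either $L(X)=(2\pi\mathrm i)^{-1}\oint z(z-X)^{-1}dz$ or $X-L(X)$. Its derivative is determined by
$$DL(X)V=\frac1{2\pi\mathrm i}\oint z(z-X)^{-1}V(z-X)^{-1}dz .$$
Hence $DF(X)$ has norm at most $1+4\eta^{-2}$ for both the operator norm and the Frobenius norm. The rank bound converts the first estimate into the required bound with $\sqrt r$.

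(c) We have $\|P\mathbf 1\|^2\le dS$. For $\|X-P\|_\circ<d/2$, it follows that $\|X\mathbf 1\|\le\frac32\sqrt{dS}$ and $|\mathbf 1^\top X\mathbf 1|\ge S/2$. The quotient rule gives
$$\|DF(X)V\|_F\le6\sqrt{d/S}\,\|V\mathbf 1\|+9(d/S)|\mathbf 1^\top V\mathbf 1|\le15\|V\|_\circ .$$
Cauchy–Schwarz gives $\|V\mathbf 1\|\le\sqrt{d/\rho}\,|V|_P$ and $|\mathbf 1^\top V\mathbf 1|\le\sqrt{S/\rho}\,|V|_P$. These yield the other bound.

(d) On the ball of radius $R$, Cauchy's estimate gives $\|DF(X)V\|_F\le\Lambda\|V\|_{\rm op}$. Both $\|V\|_\circ$ and $|V|_P$ dominate $\|V\|_{\rm op}$. ∎

### D.2 Proof of Corollary 2

Here $d\asymp n\rho$. Each nonconstant map is holomorphic, of bounded rank, and of Frobenius norm $O(n\rho)$ on an operator-norm ball of radius $cn\rho$ in $\mathbb S$. By Cauchy's estimate, a normalising trace or average degree stays of order $n\rho$ on a smaller such ball. The rescaled maps therefore have the same properties.

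Proposition 1(d) gives stability with $\Lambda=O(1)$ and $R\asymp n\rho$. Also $\|w\|_1$ and $\epsilon$ are bounded, $\delta\to0$, and $\rho\delta^2\asymp1/n$. Theorem 1 gives the rate. By Cauchy's estimate again, a diagonal of size $O(\rho)$ changes each $G_k$ by $O(\rho)$ in Frobenius norm, and so changes $w$ by $O(1/n)$.

Repeat the derivative bound in Step 2 of Appendix B on the whole ball of radius $R$. This replaces $\delta$ by $\sqrt rR/\tau=O(1)$ and shows that $\|\nabla T\|\lesssim\sqrt\rho$ there. Schwarz's lemma then gives
$$\|\nabla T(P+W)-\nabla T(P)\|\lesssim\sqrt{\rho/d}\qquad(\|W\|_\circ\le2\sigma).$$
In this regime $\|Q_k\|\lesssim d/R\lesssim1$ and $\delta^2\tau\lesssim1$, so $b\lesssim1$. Apply Lemma S3 to $T(X)-DT(P)(X-P)$, for which again $B\lesssim n^{10}$. We obtain
$$\widehat T=DT(P)(A-P)+O_P\big(\sqrt{\rho/d}+\rho\big).$$
Step 3 gives $\widehat U=I+O_P(N^{-1/2})$. Differentiating the normal equations gives $Dw(P)=\Gamma^{-1/2}DT(P)$. Substitution in (S5) proves the expansion. ∎

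### D.3 Proof of Theorem 3

*Step 1: faithful maps for a given partition.* Let $\Pi$ project onto the span of the block indicators, and put $Q=I-\Pi$. Let $\mathsf X$ have rows $x_i^\top$. The covariance condition gives $\mathsf X^\top Q\mathsf X\succeq\kappa nI_p$. Hence $QP^*Q=\rho Q\mathsf X\mathsf X^\top Q$ has rank $p$, with nonzero eigenvalues of order $n\rho$.

Let $g(QXQ)$ be the inverse of $QXQ$ on the spectral subspace of its $p$ eigenvalues of largest modulus, and zero on the complementary spectral subspace. Define
$$L_2(X)=XQ\,g(QXQ)\,QX,\quad L_1(X)=\Pi\{X-L_2(X)\}\Pi,\quad F_k(X)=\frac{\mathbf 1^\top X\mathbf 1}{\mathbf 1^\top L_k(X)\mathbf 1}L_k(X).$$
Since $K_1Q=0$ and $Q\mathsf X$ has full column rank, $L_2(P^*)=K_2$. This is the Nyström identity (Williams and Seeger, 2001). Consequently $L_1(P^*)=K_1$ and $F_k(P^*)=K_k/w_k^{\rm gen}$.

Both shares are bounded below. For the first, this follows from the block sizes and $B\ne0$. For the second, $\sum_{ij}x_i^\top x_j\ge\sum_{ij}(x_i^\top x_j)^2\ge\kappa^2n^2$.

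Near $P^*$,
$$g(QXQ)=\frac1{2\pi\mathrm i}\oint z^{-1}(z-QXQ)^{-1}dz,$$
where the circle encloses the $p$ positive eigenvalues of $QP^*Q$ and stays at distance of order $n\rho$ from its spectrum. Thus the $F_k$ are holomorphic, of bounded rank, and of norm $O(n\rho)$ on a ball of radius $cn\rho$. Proposition 1(d) applies.

The transversality is bounded below, because $QK_1Q=0$ while $\|QK_2Q\|_F$, $\|K_1\|_F$ and $\|K_2\|_F$ all have order $n\rho$. The diagonals contribute only $O(\sqrt n\rho)$. As in Appendix D.2, $w(P)=w^{\rm gen}+O(1/n)$. Theorem 1 gives the claimed rate when the true partition is used. It remains to recover that partition with probability tending to one.

*Step 2: uniform vertex features.* We split the dyads, as in McSherry (2001). Let $\omega_e$ be independent fair bits, and put
$$A'=2\omega\odot A,\qquad A''=2(1-\omega)\odot A,\qquad P''=2(1-\omega)\odot P .$$
Let $\widetilde P$ be the best rank-$(p+q)$ approximation of $A'$, clipped entrywise to $[0,\rho]$. Lemma S1 gives $\|A'-P^*\|_{\rm op}=O_P(\sqrt{n\rho})$, and hence $\|\widetilde P-P^*\|_F=O_P(\sqrt{n\rho})$. Write
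$$A''\widetilde P-(P^*)^2=(A''-P'')\widetilde P+P''(\widetilde P-P^*)+(P''-P^*)P^* .$$
The three terms are bounded as follows.

- Conditionally on $(\omega,A')$, Bernstein's inequality bounds all entries of the first by $O_P(\rho\sqrt{n\rho\log n})$.
- The rows of the second have norm at most $2\rho\sqrt n\,\|\widetilde P-P^*\|_F$.
- Hoeffding's inequality bounds all entries of the third by $O_P(\rho^2\sqrt{n\log n})$.

The largest row norm is therefore $o_P(n^{3/2}\rho^2)$.

Let $z_i=(\mathbf e_{c_i},x_i)$, let $\mathsf Z$ have rows $z_i^\top$, and put $\widetilde B=\operatorname{diag}(B,I_p)$. The rows $y_i$ of $A''\widetilde P/(n^{3/2}\rho^2)$ satisfy
$$\max_i\|y_i-\Theta z_i\|=o_P(1),\qquad \Theta=n^{-1/2}\mathsf Z\widetilde B(\mathsf Z^\top\mathsf Z/n)\widetilde B .$$
The block-size and covariance conditions, together with $\|x_i\|\le1$, bound the eigenvalues of $\mathsf Z^\top\mathsf Z/n$ above and below. The same then holds for the singular values of $\Theta$.

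*Step 3: exact recovery.* Choose $q$ parallel affine $p$-planes that minimise, to within $1/n$, the largest distance from a point $y_i$ to their union. Assign each vertex to a nearest plane. The true blocks supply planes with direction $\mathcal V=\Theta(\{0\}\times\mathbb R^p)$, so the attained distance is $o_P(1)$.

Let $\widehat{\mathcal V}$ be the fitted direction. Some plane receives at least $\kappa n/q$ vertices of the first block. For these vertices, all the vectors $\Theta(0,x_i-x_j)$ are within $o_P(1)$ of $\widehat{\mathcal V}$. The covariance condition and the equality of dimensions imply that the projectors onto $\mathcal V$ and $\widehat{\mathcal V}$ differ by $o_P(1)$.

If $c_i\ne c_j$, then $\Theta(z_i-z_j)$ is bounded and has distance bounded below from $\mathcal V$, hence also from $\widehat{\mathcal V}$. With probability tending to one, no plane therefore receives vertices from two blocks. There are $q$ planes and $q$ nonempty blocks, so the assignment is the true partition. ∎

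## E Proof of Proposition 2

Put $p=f\rho$, so that $\mu=np$, and let $u=\mathbf 1/\sqrt n$. Let $A_g$ be the graph in fold $g$. Put $W_g=A_g-p(J-I)$ and $c_g=u^\top u_g\ge0$.

Lemma S1 gives $\|W_g\|_{\rm op}=O_P(\sqrt\mu)$. For an Erdős–Rényi graph with $np\ge\log^6n$, Mitra (2009) shows that $\max_i|\sqrt n\,u_{g,i}-1|\to0$ in probability. Since $\beta<1/3$, both $\rho$ and $1/(n\sqrt\rho)$ are $o(\mu^{-2})$. For both fits, $w=1+O(1/n)$.

*Step 1: moments.* Let $m_{jl}=u^\top W_a^jW_b^lu$ and $k=j+l\le4$. Expand $m_{jl}$ as $n^{-1}$ times a sum over walks of length $k$.

Two walks have zero covariance unless they share a dyad and together use each dyad at least twice. Their union then has $h\le k$ dyads and at most $h+1$ vertices, and the covariance is $O(p^h)$. Thus $\operatorname{Var}m_{jl}=O(\mu^k/n)$.

Write $m_j=u^\top W_g^ju$ for either fold. The contributing walks of lengths two and three use a single dyad. At length four, the leading shapes are $(i,j,i,l,i)$ and $(i,j,l,j,i)$. Hence, in probability,
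$$m_1=O_P(\sqrt p),\qquad m_2\sim\mu,\qquad m_3\sim\mu,\qquad m_4\sim2\mu^2. \tag{S6}$$

For $j,l\ge1$, vertex symmetry gives
$$\mathbb Em_{jl}-\mathbb Em_{j0}\,\mathbb Em_{0l}=\operatorname{Cov}\big((W_a^j\mathbf 1)_1,(W_b^l\mathbf 1)_1\big).$$
A contributing pair of walks shares a dyad, has $h\le k/2$ dyads, and has at most $h$ free vertices. The folds are disjoint, so every mixed moment on a shared dyad is $O(p^2)$. Each pair therefore contributes $O(p^{h+1})$, and the covariance is $O(p\mu^{k/2})$. Combining this with the variance bound gives
$$m_{jl}-m_{j0}m_{0l}=O_P(\mu^{k/2}n^{-1/2}). \tag{S7}$$

*Step 2: one fit.* We have $A_g+pI=\mu uu^\top+W_g$. Let $z=\lambda_g+p\sim\mu$ and $x_j=m_j/z^j$. The eigenvector $u_g$ is proportional to $\sum_{j\ge0}z^{-j}W_g^ju$. The eigenvalue equation and the normalisation give
$$\frac z\mu=1+\sum_{j\ge1}x_j,\qquad c_g^2=\frac{(1+\sum_{j\ge1}x_j)^2}{1+\sum_{j\ge1}(j+1)x_j}.$$
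By (S6), $x_1=o_P(\mu^{-2})$, $x_2\sim\mu^{-1}$, $x_3\sim\mu^{-2}$ and $x_4\sim2\mu^{-2}$. The remaining terms sum to $O_P(\mu^{-5/2})$. It follows that
$$c_g^2=1-\frac{1+o_P(1)}\mu,\qquad \frac{\lambda_gc_g^2}\mu=1+3x_2^2-x_3-2x_4+o_P(\mu^{-2})=1-\frac{2+o_P(1)}{\mu^2}. \tag{S8}$$

*Step 3: the two fits.* Insert both eigenvector series in $u_a^\top(I-uu^\top)u_b$. Terms with $j=0$ or $l=0$ vanish. Terms with $j+l\ge5$ sum to $O_P(\mu^{-5/2})$. By (S7), the others are $O_P(\mu^{-1}n^{-1/2})$. Hence
$$u_a^\top u_b=c_ac_b+o_P(\mu^{-2}).$$

*Step 4: the regression fold.* Condition on $A_a,A_b$. Their $O_P(n^2\rho)$ edges lie outside $\mathcal D_2$. Every other dyad independently lies in $\mathcal D_2$ with probability $\pi'=\pi/(1-2p)$, and is an edge of $\mathcal D_2$ with probability $\pi'\rho$.

The entries of both fits are uniformly $O_P(\rho)$. By Chebyshev's inequality, twice the numerator and twice the denominator of $\widetilde w$ equal
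$$\tfrac12\pi'n\rho(\ell_ac_a^2+\ell_bc_b^2)\qquad\text{and}\qquad\pi'\ell_a\ell_b(u_a^\top u_b)^2,$$
each up to a relative error $O_P(\rho+1/(n\sqrt\rho))=o_P(\mu^{-2})$. With Step 3, this gives
$$\widetilde w=\frac12\sum_{g\in\{a,b\}}\frac{n\rho}{\ell_gc_g^2}+o_P(\mu^{-2}).$$
Substituting (S8), with $\ell_g=\lambda_g/f$ or $\ell_g=n\rho$, proves both limits. ∎
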